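\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\ZZ{\mathbb{Z}}
\def\cP{\mathcal{P}}
\def\cU{\mathcal{U}}
\def\cC{\mathcal{C}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\om}{\omega}
\newcommand{\vp}{\varphi}
\newcommand\pd\partial
\DeclareMathOperator\Res{Res}
\renewcommand\leq\leqslant
\renewcommand\geq\geqslant

\begin{document}
\title[Functional relations and composability thresholds]{Functional relations and composability thresholds for families of generalized entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many microstates are needed for $k$ trace-form entropies to be functionally independent, and how many for composability to restrict them. The generators are assumed absolutely continuous, with no nontrivial linear combination affine on an interval. For $k\geq2$ the entropies are independent on $k+2$ or more states. On $k+1$ states they are dependent exactly when the derivatives of the generators give the group parametrization of an elliptic normal curve, or of its nodal or cuspidal degeneration.

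We deduce that $k$ such entropies that are jointly composable for systems of $k+2$ and $2$ states, with an arbitrary law, are linear combinations of traces of functions $t^\al(\ln t)^m$. The number $k+2$ is optimal. A strictly concave trace-form entropy is a multiple of a Tsallis entropy as soon as it is composable for three-state systems coupled to one fixed coin whose log-probabilities are incommensurable.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Most generalized entropies are built from traces. A system with $W$ microstates is described by a point $p$ of the simplex $\cP_W=\{p\in\RR^W:p_i\geq0,\ \sum_i p_i=1\}$, and a \emph{trace-form} entropy is a function
\[
S(p)=\sum_{i=1}^W f(p_i)\,,\qquad f(0)=f(1)=0\,.
\]
The Tsallis entropies have the generators $f(t)=(t-t^q)/(q-1)$, $q>0$; we include among them the Boltzmann--Gibbs case $q=1$, where $f(t)=t\ln\frac1t$. R\'enyi's entropy is a function of one trace, and multivariate $Z$-entropies~\cite{Tempesta} are functions of several. Independent systems $p,r$ combine into the system $p\otimes r=(p_ir_j)$, and $S$ is \emph{composable} if $S(p\otimes r)=\Phi(S(p),S(r))$ for some law~$\Phi$.

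Under suitable hypotheses, composability singles out the Tsallis family. Ebanks~\cite{Ebanks} treated polynomial laws, Petersen~\cite{Petersen} analytic concave generators, and Enciso and Tempesta~\cite{ET} generators in $C^2((0,1))\cap C^1([0,1])$ with a $C^1$ law. Recently Bom and Bessa~\cite{BB} treated continuous generators whose entropy is unbounded above, composing systems of all sizes with just two uniform ones. When the law is prescribed, results for fixed sizes are classical~\cite{LM}.

The argument of Enciso and Tempesta rests on a lemma about functionally dependent traces, in whose proof one takes $W\geq4$ so as to have a spare probability to vary. This choice suggests the question studied here. \emph{On how many states can $k$ traces satisfy a nonlinear relation, what are these relations, and can any of them serve as a composition law?}

Throughout, generators are absolutely continuous on $[0,1]$, as every continuous concave function is, and vanish at $0$ and~$1$. We call $f_1,\dots,f_k$ \emph{nondegenerate} if no nontrivial linear combination of them is affine on an interval. For generators analytic on $(0,1)$ this is just linear independence. We write $F=(f_1,\dots,f_k)$ and
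\[
T(p)=(S_1(p),\dots,S_k(p))=\sum_i F(p_i)\,.
\]
The entropies are \emph{functionally dependent} on $\cP_W$ if $T(\cP_W)\subset\RR^k$ has measure zero. By Fubini's theorem, this covers every relation $S_k=\Psi(S_1,\dots,S_{k-1})$, with no assumption on~$\Psi$. For $W\leq k$ and Lipschitz generators, dependence is automatic for dimensional reasons.

The answer involves three $W$-dimensional spaces of meromorphic functions, which we call the \emph{genus-one spaces of order~$W$}. Below, $N=\sum_{j=0}^WN_jz^j$ is a complex polynomial.
\begin{enumerate}
\item[(E)] The elliptic functions for a lattice $\La$ whose poles are bounded by a fixed divisor $[a_1]+\dots+[a_W]$ with $a_1+\dots+a_W\equiv1\pmod\La$.
\item[(T)] The functions $N(e^{\la t})/Q(e^{\la t})$ with $N_0=(-1)^We^\la N_W$, for a fixed $\la\in\CC\setminus\{0\}$.
\item[(R)] The functions $N(t)/Q(t)$ with $N_{W-1}=-N_W$.
\end{enumerate}
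In (T) and (R), $Q$ is a fixed nonzero polynomial subject to the same conditions as~$N$. For $W\geq3$, these spaces parametrize curves of degree $W$ in $\mathbb P^{W-1}$ that are, respectively, elliptic, nodal and cuspidal.

\begin{theorem}\label{T1}
Let $f_1,\dots,f_k$ be nondegenerate generators, with $k\geq2$ and $W\geq k+1$. The entropies $S_1,\dots,S_k$ are functionally dependent on $\cP_W$ if and only if $W=k+1$ and $1,f_1',\dots,f_k'$ agree almost everywhere with a basis of a genus-one space of order~$W$.
\end{theorem}

The exceptional case contains genuine entropies for every $k\geq2$. Take a rectangular lattice with real period $2L>4$, and numbers $0>a_1>\dots>a_W>1-L$ with sum $1-2L$, where $W=k+1$. With Weierstrass's functions $\sigma$ and $\wp$, set
\[
f_j(t)=\ln\frac{\sigma(t-a_j)}{\sigma(t-a_W)}-\ell_j(t)\,,\qquad 1\leq j\leq k\,,
\]
where $\ell_j$ is the affine function that makes $f_j(0)=f_j(1)=0$. Since $\wp$ decreases on $(0,L)$, we have $f_j''=\wp(t-a_W)-\wp(t-a_j)<0$. The residue theorem, applied to the elliptic function $\prod_i\sigma(z-p_i)\big/\big(\sigma(z-a_W-2L)\prod_{j\leq k}\sigma(z-a_j)\big)$, gives nonzero constants $C_j$ with
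\[
C_1e^{S_1(p)}+\dots+C_ke^{S_k(p)}=1\qquad\text{on }\cP_{k+1}\,.
\]
By contrast, $\ln t$ is not meromorphic, so a nondegenerate family containing the Boltzmann--Gibbs entropy is independent for all $W\geq k+1$.

A composition law for $k$ entropies is a relation among $k+1$ traces, so its critical size is $W=k+2$. Our second result is that none of the exceptional relations is a composition law, even if the second system is kept fixed.

\begin{theorem}\label{T2}
Let $f_1,\dots,f_k$ be nondegenerate generators, with $k\geq1$ and $W\geq k+2$. Let $r$ be one fixed probability vector. If $T(p\otimes r)$ is determined by $T(p)$ for $p\in\cP_W$, then there is a matrix $M$ such that
\begin{equation}\label{affine}
\sum_jF(r_jt)=MF(t)+t\,T(r)\,,\qquad 0\leq t\leq1\,.
\end{equation}
In particular, $T(p\otimes r)=MT(p)+T(r)$ for systems $p$ of every size.
\end{theorem}

This leads to uniqueness theorems on the smallest possible systems.

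\begin{theorem}\label{T3}
Let $f_1,\dots,f_k$ be nondegenerate generators, with $k\geq1$ and $W\geq k+2$.
\begin{enumerate}
\item[(i)] There is a map $\Phi$ with $T(p\otimes r)=\Phi(T(p),T(r))$ for all $p\in\cP_W$ and $r\in\cP_2$ if and only if the complex span of $t,f_1,\dots,f_k$ has a basis
\[
\{t^\al(\ln t)^m:\al\in A,\ 0\leq m<m_\al\}\,,\qquad A\subset\{\operatorname{Re}\al>0\}\,.
\]
In that case $T$ is composable for all sizes, with a law that is affine in each argument. For $k=1$, the entropy is a multiple of a Tsallis entropy.
\item[(ii)] Let $k=1$ and let $f_1$ be concave. Fix a probability vector $r$ such that the logarithms of its nonzero entries generate a dense subgroup of~$\RR$. If $S_1(p\otimes r)$ is determined by $S_1(p)$ for $p\in\cP_3$, then $S_1$ is a positive multiple of a Tsallis entropy.
\end{enumerate}
\end{theorem}

For instance, among strictly concave trace-form entropies, the Tsallis family is characterized by three-state systems and the single coin $(\frac13,\frac23)$. The bound $W\geq k+2$ and the density condition are both sharp. For $k=1$, our theorems ask for absolute continuity and nondegeneracy, which~\cite{BB} does not. In exchange they need only three states and cover bounded entropies as well.

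Theorem~\ref{T1} reduces to the vanishing of a determinant, whose elliptic solutions go back to Frobenius and Stickelberger~\cite{FS}. For $3\times3$ determinants, converse statements are due to Graf and Sauer~\cite{GS}, Buchstaber and Perelomov~\cite{BP}, Braden and Byatt-Smith~\cite{BBS} and, for continuous curves, Elekes and Szab\'o~\cite{ES}. For analytic curves in any dimension, the relevant principle is the converse of Abel's theorem~\cite{Griffiths,PP}. Step~3 of our proof is Darboux's classical argument for that converse, in a weak form. Here, however, the curve $F'$ is merely measurable. We make it continuous by convolution, a standard device for functional equations~\cite{Jarai}, and obtain transversality from the equation itself.

The paper is organized as follows. Section~\ref{S2} contains three lemmas, and Sections~\ref{S3}--\ref{S5} the proofs of the theorems. Section~\ref{S6} examines the hypotheses.

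\section{Three lemmas on general position}\label{S2}

For a vector $x$ we write $\Sigma x$ for the sum of its entries. A measurable map $\vp:(0,1)\to\RR^d$ is \emph{nondegenerate on} an open interval $I$ if no nonzero linear functional vanishes on $\vp$ almost everywhere in a subinterval of~$I$. Thus the generators are nondegenerate exactly when $(1,F')$ is nondegenerate on $(0,1)$.

\begin{lemma}\label{Lgp}
Let $\vp$ be nondegenerate on $I$, let $J_1,\dots,J_m\subset I$ be open intervals, and let $L\subset\RR^d$ be a subspace with $\dim L+m\leq d$. Then $\vp(x_1),\dots,\vp(x_m)$ are linearly independent modulo $L$ on a subset of $J_1\times\dots\times J_m$ of positive measure.
\end{lemma}

\begin{proof}
For any $x_1,\dots,x_{m-1}$, the span of $L$ and $\vp(x_1),\dots,\vp(x_{m-1})$ is a proper subspace. Hence $\vp(x_m)$ lies outside it for a set of $x_m\in J_m$ of positive measure. Now use induction and Fubini's theorem.
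\end{proof}

For $\vp$ with values in $\RR^{n+1}$ and $x\in(0,1)^n$, define a covector $\om(x)$ by
\[
\om(x)\cdot\xi=\det(\xi,\vp(x_1),\dots,\vp(x_n))\,.
\]

\begin{lemma}\label{Lrank}
Let $n\geq2$, let $\vp:(0,1)\to\RR^{n+1}$ be nondegenerate on $I$, and let $\Omega\subset I^n$ be open and nonempty. There are no continuous, pointwise independent vector fields $\ell_1(s),\ell_2(s)$ such that $\om(x)\cdot\ell_j(\Sigma x)=0$ almost everywhere in $\Omega$ for $j=1,2$.
\end{lemma}

\begin{proof}
Suppose that there are, and write $x=(x_1,x')$. Choose a box $J_1\times B'\subset\Omega$ and a number $s_0$ with $s_0-\Sigma x'\in J_1$ for all $x'\in B'$. By Lemma~\ref{Lgp} and Fubini's theorem, there is $x'\in B'$ such that both identities hold for almost every $x_1$, and
\[
\vp(x_2),\dots,\vp(x_n),\ \ell_1(s),\ \ell_2(s)
\]
form a basis for $s=s_0$. They still do for $s$ near $s_0$. For almost every $x_1$ near $s_0-\Sigma x'$, the covector $\om(x)$ therefore annihilates a basis and is zero. So $\vp(x_1)$ lies in the fixed proper subspace spanned by $\vp(x_2),\dots,\vp(x_n)$, contrary to nondegeneracy.
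\end{proof}

\begin{lemma}\label{Ljac}
Let $F:[0,1]\to\RR^k$ be absolutely continuous, let $\vp=(1,F')$, and let $0<s\leq1$. If the map $\sum_{i=1}^{k+1}F(x_i)$ sends the simplex $\{x_i>0,\ \Sigma x=s\}$ to a null set, then $\det(\vp(x_1),\dots,\vp(x_{k+1}))=0$ almost everywhere on that simplex.
\end{lemma}

\begin{proof}
The map is differentiable wherever $F$ is differentiable at all the $x_i$, hence almost everywhere. In the coordinates $x_1,\dots,x_k$, its Jacobian is the stated determinant up to sign. The points of differentiability form a countable union of sets on which the map is Lipschitz, and on each of them the area formula shows that the Jacobian vanishes almost everywhere \cite[3.1.8 and 3.2.3]{Federer}.
\end{proof}

\section{Proof of Theorem~\ref{T1}}\label{S3}

The main part of the proof is the following statement, which we shall need again in Section~\ref{S4}.

\begin{proposition}\label{P}
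Let $W\geq3$. Let $\vp:(0,1)\to\RR^W$ be measurable, with first component~$1$, and nondegenerate on an open interval $I\ni1/W$. If
\begin{equation}\label{det}
\det(\vp(p_1),\dots,\vp(p_W))=0\qquad\text{for almost every }p\in\cP_W\,,
\end{equation}
then the components of $\vp$ agree almost everywhere with a basis of a genus-one space of order~$W$.
\end{proposition}

Put $n=W-1$, and let $V$ be the real span of the components of~$\vp$. We shrink $I$ so that it is centered at $1/W$; then $(1-t)/n\in I$ for $t\in I$. Equation~\eqref{det} says that $\om(x)\cdot\vp(1-\Sigma x)=0$ almost everywhere.

We shall use two elementary facts. First, the common kernel of $n$ independent covectors on $\RR^W$ is spanned by their cross product, that is, their vector of signed maximal minors. Second, if $O\subset I$ is open and dense and $m\geq2$, then $O^m$ meets each slice $\{x\in I^m:\Sigma x=s\}$ in a dense open subset.

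\subsubsection*{Step 1: The curve is continuous on a dense open set}

Let $K\subset I$ be an open interval and put $J=(1-K)/n\subset I$. For each box $B\subset J^n$ with rational vertices, set
\[
\om_B(s)=\int_{x\in B,\ \Sigma x=s}\frac{\om(x)}{|\vp(x_1)|\cdots|\vp(x_n)|}\,dx_1\cdots dx_{n-1}\,.
\]
Each component of $\om_B$ is a sum of convolutions of $n\geq2$ bounded functions of compact support, so it is continuous. By Fubini's theorem, for almost every $t\in K$ we have $\om_B(1-t)\cdot\vp(t)=0$ for all~$B$.

We claim that some $n$ of the covectors $\om_B(s)$ are independent at some $s\in1-K$. Otherwise, on an interval $U\subset 1-K$ where the dimension of their span is maximal, there would be continuous independent fields $\ell_1,\ell_2$ annihilated by all of them. The functions $\om(x)\cdot\ell_j(\Sigma x)/\prod_i|\vp(x_i)|$ would then have zero integral over every rational box in $\{x\in J^n:\Sigma x\in U\}$. They would vanish almost everywhere there, contradicting Lemma~\ref{Lrank}.

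On a subinterval of $K$, therefore, $\vp$ is almost everywhere proportional to a continuous nonvanishing cross product. Its first component is nonzero on a smaller interval, and we may divide by it. Since $K$ was arbitrary, after a change on a null set $\vp$ is continuous on a dense open set $O\subset I$. Equation~\eqref{det} then holds everywhere on $\cP_W\cap O^W$.

\subsubsection*{Step 2: Hyperplanes meet the curve transversally}

Any $n$ entries of $p$ are coordinates on $\cP_W$. By Lemma~\ref{Lgp}, there is thus a dense set of $p\in\cP_W\cap O^W$ for which any $n$ of the vectors $\vp(p_i)$ are independent. Fix such a~$p$. Choose disjoint compact intervals $J_i\subset O$ centered at the $p_i$ so that the same independence holds on all of $\prod_iJ_i$. Then \eqref{det} gives the following rule:
\begin{enumerate}
\item[$(*)$] if $t\in\cP_W\cap\prod_iJ_i$ and $v\in V$ vanishes at $n$ of the points $t_i$, then it vanishes at the remaining one.
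\end{enumerate}
For such $t$, the function $v_t=\om(t_1,\dots,t_n)\cdot\vp\in V$ is nonzero, depends continuously on $t$, and vanishes at every~$t_i$.

We claim that there is $\ep>0$ such that, whenever $\max_i|t_i-p_i|<\ep$, the only zero of $v_t$ in $(p_i-\ep,p_i+\ep)$ is $t_i$. If not, after relabeling there are sequences $t\to p$ and $\de\to0$, with $\de\neq0$ of constant sign, such that $v_t(t_1+\de)=0$. We apply $(*)$, displaying only the first three coordinates.
\begin{itemize}
\item The point $(t_1+\de,\,t_2,\,t_3-\de)$ gives $v_t(t_3-\de)=0$.
\item If $v_t(t_1+j\de)=0$, the point $(t_1+j\de,\,t_2-j\de,\,t_3)$ gives $v_t(t_2-j\de)=0$.
\item The point $(t_1+(j+1)\de,\,t_2-j\de,\,t_3-\de)$ then gives $v_t(t_1+(j+1)\de)=0$.
\end{itemize}
So $v_t(t_1+j\de)=0$ for all $j\geq0$ with $j|\de|$ below a fixed positive bound. In the limit, $v_p$ vanishes on an interval, which contradicts nondegeneracy.

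It follows that $t\mapsto[v_t]$ is a continuous injection of a neighborhood of $p$ in $\cP_W$ into the projective space of $V$. Both spaces have dimension $n$, so the map is open by invariance of domain. We obtain an open set $\cU\subset V$ containing $v_p$ such that every $v\in\cU$ has exactly one zero $t_i(v)$ in $(p_i-\ep,p_i+\ep)$. These zeros depend continuously on $v$, and
\begin{equation}\label{abel}
t_1(v)+\dots+t_W(v)=1\,.
\end{equation}

\subsubsection*{Step 3: The curve is algebraic on a dense open set}

Fix $Y\in\cU$ and a function $X\in V$ that takes distinct values at the points $t_i(Y)$. The latter condition excludes only finitely many hyperplanes of~$V$. For $(a,b)$ in a small rectangle about the origin, write $t_i(a,b)=t_i(Y-aX-b)$ and
\[
M_m(a,b)=\sum_{i=1}^W\int_{p_i}^{t_i(a,b)}X^m\,dt\,,\qquad
G_m(a,b)=\sum_{i=1}^W\int_{p_i}^{t_i(a,b)}X^m\,(Y-aX-b)\,dt\,.
\]
We claim that $G_m$ is of class $C^1$, with
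\begin{equation}\label{envelope}
\pd_bG_m=-M_m\,,\qquad \pd_aG_m=-M_{m+1}\,.
\end{equation}
It suffices to show that the variation of the upper limits is negligible. Let $(a',b')$ be at a small distance $\de$ from $(a,b)$. Then $t_i(a,b)=t_i(a',b'')$, where $b''=b+(a-a')X(t_i(a,b))=b'+O(\de)$. The function $t_i(a',\cdot)$ is continuous and injective, with inverse $Y-a'X$. Hence $|Y-a'X-b'|\leq|b''-b'|$ between $t_i(a,b)$ and $t_i(a',b')$. The length of this interval tends to zero, so its contribution is $o(\de)$. This proves~\eqref{envelope}.

Consequently $\pd_aM_m=\pd_bM_{m+1}$ in the sense of distributions. Since $M_0=0$ by~\eqref{abel}, we get $\pd_b^mM_m=\pd_a^mM_0=0$. Thus the continuous function $M_m$ is a polynomial in $b$ for each~$a$.

Set $a=0$, and write $t_i(b)=t_i(0,b)$ and $x_i(b)=X(t_i(b))$. The $t_i$ are strictly monotone, and the $x_i$ are continuous and distinct for small~$b$. As Stieltjes measures,
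\[
\sum_ix_i^m\,dt_i=\mu_m(b)\,db\,,\qquad m\geq0\,,
\]
with polynomials $\mu_m$. Inverting the Vandermonde system for $m<W$ gives $dt_i=w_i\,db$ with $w_i$ continuous. By strict monotonicity, there are intervals arbitrarily close to $b=0$ on which no $w_i$ vanishes. We work on one of them, where $\sum_iw_ix_i^m=\mu_m$ for all~$m$.

Write $P(x,b)=\prod_i(x-x_i)=x^W+\sum_{j<W}c_j(b)x^j$. Then
\[
\sum_{j<W}\mu_{j+m}\,c_j=-\mu_{W+m}\,,\qquad 0\leq m<W\,.
\]
The determinant of this system is $\prod_iw_i\prod_{i<l}(x_i-x_l)^2\neq0$. So the $c_j$ are rational functions of $b$, and the simple roots $x_i$ are analytic. If $P(x,b)/(x-x_i)=\sum_md_mx^m$, then $w_i\,\pd_xP(x_i,b)=\sum_md_m\mu_m$. Hence $w_i$ is a rational function of $(x_i,b)$, and $t_i$ is analytic with nonzero derivative. On the corresponding interval of values of $t_1$, the functions $Y$ and $X$ are therefore analytic, and
\begin{equation}\label{alg}
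P(X,Y)=0\,,\qquad Y'=1/w_1(Y)\in\RR(X,Y)\,.
\end{equation}

The $w_i$ do not depend on $X$. Taking $Y=v_p$ and letting $X$ run over a suitable basis of $V$, we find that $\vp$ is analytic on intervals arbitrarily close to~$p_1$. Since $p$ ranges over a dense set, $\vp$ is analytic on a dense open subset of~$I$.

\subsubsection*{Step 4: Meromorphic continuation}

Let $x^0\in I^n$ with $\Sigma x^0=1-1/W$. Suppose that, near $x_i^0$, the map $\vp$ is almost everywhere proportional to a real-analytic map $\ga_i\not\equiv0$. For small $y\in\RR^n$ with $\Sigma y=0$, define the covector
\[
\om_y(t)=\det(\,\cdot\,,\ga_1(x_1),\dots,\ga_n(x_n))\,,\qquad x_i=x_i^0+y_i-\frac{t-1/W}n\,.
\]
Here $\Sigma x=1-t$. As in Step~1, Lemma~\ref{Lrank} provides arbitrarily small $y^1,\dots,y^n$ for which the cross product $\Gamma(t)$ of $\om_{y^1}(t),\dots,\om_{y^n}(t)$ is not identically zero near $1/W$. For almost every $t$, the identity $\om_y(t)\cdot\vp(t)=0$ holds for almost every $y$ near $0$, hence for all $y$ by analyticity. So $\vp$ is almost everywhere proportional to the analytic map~$\Gamma$.

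By Step~3 we can choose $x^0$ with all its coordinates in the set where $\vp$ is analytic. This gives, for some $d>0$, a holomorphic map $\Gamma_d\not\equiv0$ on the disc $|t-1/W|<d$, real on the real axis, to which $\vp$ is proportional at almost every point of $(0,1)$ in the disc.

Now repeat the construction with $x_i^0=1/W$, $\ga_i=\Gamma_d$ and $|y_i|<d/4$. Since $n\geq2$, the new cross product is holomorphic for $|t-1/W|<3d/2$. For $t\in(0,1)$ in this disc and $y$ near $0$, we have $x_i=(1-t)/n+y_i\in(0,1)$, so the proportionality argument still applies. Iterating, and dividing by the first component, we conclude that the elements of $V$ agree almost everywhere on $(0,1)$ with functions meromorphic on~$\CC$. The relations~\eqref{alg} hold identically for these functions.

\subsubsection*{Step 5: Identification of the curve}

Let $\mathcal K$ be the field generated by $V$ over $\CC$, and let $Y\in\cU$. By~\eqref{alg}, $\mathcal K$ is a finite extension of $\CC(Y)$ and contains~$Y'$. Every $X\in V$ outside finitely many proper subspaces is a primitive element and satisfies~\eqref{alg}. Therefore
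\begin{equation}\label{degree}
[\mathcal K:\CC(Y)]\leq W\qquad\text{for every }Y\in\cU\,.
\end{equation}

Let $\cC$ be the compact Riemann surface of $\mathcal K$, and $\pi:\CC\to\cC$ the induced holomorphic map. The meromorphic form $\eta=dY/Y'$ on $\cC$ satisfies $\pi^*\eta=dt$, so it has no zeros or poles on $\pi(\CC)$. By Picard's theorems, there are two possibilities.
\begin{itemize}
\item $\cC$ has genus one and $\pi$ is onto. Then $\eta$ is holomorphic, and we can identify $\pi$ with a projection $\CC\to\CC/\La$.
\item $\cC$ is a sphere and $\pi$ omits at most two points. It omits at least one, since $\eta$ has a pole. If only $z=\infty$ is omitted, then $\eta=c\,dz$ and we can take $z=t$. If $0$ and $\infty$ are omitted, then $\eta=cz^m\,dz$. For $m\neq-1$, $z^{m+1}$ would be a nonconstant affine function of $t$ without zeros. So $m=-1$, and we can take $z=e^{\la t}$.
\end{itemize}

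Let $D$ be the polar divisor of $V$ on $\cC$, and $L(D)$ the space of functions with poles bounded by~$D$. A generic $Y\in\cU$ has polar divisor $D$, so $\deg D\leq W$ by~\eqref{degree}. On the other hand, each $v\in\cU$ vanishes at the $W$ points $\pi(t_i(v))$, which are distinct because the vectors $\vp(t_i(v))$ are. Thus $\deg D=W$, and these points are all the zeros of~$v$.

In genus one, $\dim L(D)=W$, so $V\otimes\CC=L(D)$. Abel's theorem and~\eqref{abel} show that the points of $D$ add up to~$1$. This is case~(E).

In genus zero, $L(D)=\{N(z)/Q(z):\deg N\leq W\}$ for a polynomial~$Q$. For $v\in\cU$, the roots of the numerator have sum $1$ if $z=t$, and product $e^\la$ if $z=e^{\la t}$. This is the linear condition in (R) or (T). Since $\cU$ spans $V$, the space $V\otimes\CC$ lies in the corresponding hyperplane of $L(D)$, and equals it by dimension. Finally, $Q$ satisfies the same condition because $1\in V$. Proposition~\ref{P} is proved.

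\subsubsection*{Step 6: Conclusion}

Let $\vp=(1,F')$. By Lemma~\ref{Lgp} and Fubini's theorem, there is $s<1$ such that $\det(\vp(x_1),\dots,\vp(x_{k+1}))\neq0$ on a subset of positive measure of the slice $\Sigma x=s$. If $W\geq k+2$, apply Lemma~\ref{Ljac} to the points $(x,1-s,0,\dots,0)\in\cP_W$. It shows that $T(\cP_W)$ is not null.

If $W=k+1$ and the entropies are dependent, Lemma~\ref{Ljac} gives~\eqref{det}, and Proposition~\ref{P} applies.

Conversely, suppose that the components of $\vp$ form a basis of a genus-one space of order $W=k+1$. They are integrable, so they have no poles in $[0,1]$, and $T$ is smooth on the closed simplex. For each $p\in\cP_W$, the space contains a nonzero function vanishing at all the $p_i$. In case (E) this is Abel's theorem, and in the other cases we take $N=\prod_i(z-e^{\la p_i})$ or $N=\prod_i(z-p_i)$. So the Jacobian of $T$ vanishes identically, and $T(\cP_W)$ is null by Sard's theorem. \qed

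\section{Proof of Theorem~\ref{T2}}\label{S4}

Adding states of zero probability does not change $T$. We may thus assume that $W=k+2$ and that all $r_j$ are positive. The case $r=(1)$ is trivial, so we also assume that the smallest and largest entries of $r$ satisfy $0<r_-\leq r_+<1$.

Put $n=k+1$ and $\vp=(1,F')$, and let $V$ be the span of the components of~$\vp$. Define
\[
Rv(t)=\sum_jr_j\,v(r_jt)\,.
\]
It suffices to show that $RV\subset V$. Indeed, integrating from $0$ then gives $\sum_jF(r_jt)=MF(t)+ct$, and $t=1$ gives $c=T(r)$. Suppose, for a contradiction, that $V_0=\{v\in V:Rv\in V\}$ is a proper subspace.

\subsubsection*{Step 1: Each $v\in V\setminus V_0$ yields a genus-one space}

Let $v=f'$ with $f(0)=0$, and put $g(t)=\sum_jf(r_jt)$, so that $g'=Rv$. By hypothesis, $\sum_ig(p_i)$ is a function of $T(p)$ on $\cP_W$. By Lemma~\ref{Ljac}, the curve $(\vp,Rv)$ in $\RR^W$ satisfies~\eqref{det}.

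We claim that this curve is nondegenerate on $(0,1/n)$, an interval containing $1/W$. Otherwise some $h\in Rv+V$ vanishes almost everywhere on a subinterval. Let $Z\subset(0,1)$ be the largest open set on which $h$ vanishes almost everywhere. We first show that
\begin{equation}\label{closure}
x\in Z^n\ \text{ and }\ \Sigma x<1\quad\Longrightarrow\quad1-\Sigma x\in Z\,.
\end{equation}

On a box $J_1\times B'\subset Z^n$ in which $\Sigma x<1$, Equation~\eqref{det} reads
\begin{equation}\label{hdet}
h(1-x_1-\Sigma x')\,\det(\vp(x_1),\vp(x_2),\dots,\vp(x_n))=0\qquad\text{almost everywhere.}
\end{equation}
Suppose that $h(1-x_1-\Sigma\bar x')\neq0$ for some $\bar x'\in B'$ and a set of $x_1\in J_1$ of positive measure. By Lemma~\ref{Lgp}, there are $n$ points $x'$ arbitrarily close to $\bar x'$ for which \eqref{hdet} holds for almost every $x_1$, and whose covectors $\det(\,\cdot\,,\vp(x_2),\dots,\vp(x_n))$ are independent. Translation is continuous in $L^1$, so the $n$ corresponding factors $h(1-x_1-\Sigma x')$ are simultaneously nonzero on a set of positive measure. Almost everywhere on that set $\vp(x_1)=0$, which is absurd. This proves~\eqref{closure}.

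Let $J=(\al,\be)$ be a component of $Z\cap(0,1/n)$. By~\eqref{closure}, $1-nJ\subset Z$. Now apply~\eqref{closure} with $x_1\in1-nJ$ and $x_2,\dots,x_n\in J$. It shows that $Z$ contains every positive point of
\[
\big(n\al-(n-1)\be,\ n\be-(n-1)\al\big)\supset[\al,\be]\,.
\]
Hence $J=(0,1/n)$, and $Z\supset1-nJ=(0,1)$. So $Rv\in V$, a contradiction, and the claim follows.

By Proposition~\ref{P}, the complex span $H_v$ of $V$ and $Rv$ is a genus-one space of order~$W$. It contains $V_\CC=V\otimes\CC$ as a hyperplane. In particular the elements of $V$ are meromorphic, and by integrability they have no poles in $[0,1]$. The type of $H_v$ does not depend on $v$, because a nonconstant element of $V$ has a period group of rank $2$, $1$ or $0$ in the cases (E), (T) and (R), respectively.

\subsubsection*{Step 2: The periodic cases are impossible}

Let $\La_v$ be the lattice of $H_v$ in case (E), and the group $(2\pi i/\la)\ZZ$ in case~(T). It is a subgroup of the discrete period group of a fixed nonconstant element of $V$, so there are only countably many possibilities. As $V$ is not a countable union of proper subspaces, one group $\La$ occurs for a set of $v$ that spans~$V$. Fix $H=H_v$ for one such~$v$. Every element of $RV_\CC$ is then $\La$-periodic, and in case (T) it is a rational function of $z=e^{\la t}$.

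\emph{Case} (T). Let $u\in V_\CC$ have order $m\neq0$ at $z=0$. Along $t=-s/\la$, as $s\to+\infty$, we have $u\sim ce^{-ms}$ with $c\neq0$. Hence $Ru$ is asymptotic to a nonzero multiple of $e^{-mr_-s}$ if $m>0$, and of $e^{-mr_+s}$ if $m<0$. So $mr_-$, respectively $mr_+$, is an integer. It follows that the orders of the elements of $V_\CC$ at $z=0$ include no two consecutive integers. The same holds at $z=\infty$.

The numerators of the elements of $V_\CC$ have $W-1$ distinct orders at~$0$. These lie in $\{0,\dots,W-1\}$, because $z^W$ is not an admissible numerator. This forces $W=3$, with orders $\{0,2\}$. Likewise, the degrees of the numerators are $\{1,3\}$. But a numerator of order $2$ has $N_0=0$, hence $N_3=0$, and so has degree~$2$. This is a contradiction.

\emph{Case} (E). Let $\La=\ZZ\tau_1+\ZZ\tau_2$ with $\operatorname{Im}(\tau_2/\tau_1)>0$, and put $z=e^{2\pi it/\tau_1}$. Take a strip $0<\operatorname{Im}(t/\tau_1)<\ep$ in which $H$ has no poles. There each $u\in H$ has an expansion $u=\sum_mc_m(u)z^m$.

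The maps $t\mapsto r_jt$ send the strip into itself. Along a line in the strip, $Ru$ is therefore an absolutely convergent sum of exponentials with frequencies $mr_j$. The nonintegral frequencies $\pm r_-$ arise only from $m=\pm1$ and $r_j=r_-$. For $u\in V_\CC$ the function $Ru$ has period $\tau_1$, so taking mean values gives $c_1(u)=c_{-1}(u)=0$. Since $V_\CC$ is a hyperplane, the functionals $c_1$ and $c_{-1}$ are linearly dependent on~$H$.

Integrate $uz^{-m}$ around a period parallelogram with its base in the strip and no poles on its boundary. This gives
\[
\big(1-e^{-2\pi im\tau_2/\tau_1}\big)\,\tau_1\,c_m(u)=2\pi i\sum\Res(uz^{-m})\,,
\]
where the first factor is nonzero for $m\neq0$. So there is $(\al,\be)\neq(0,0)$ with $\sum\Res\big((\al z+\be/z)u\big)=0$ for all $u\in H$.

The principal parts of the elements of $H$ along its polar divisor are constrained only by $\sum\Res u=0$. Hence, for some constant $\ga$, the function $\al z+\be/z-\ga$ vanishes on that divisor. It thus has at least $W\geq3$ zeros in the parallelogram, counted with multiplicity. This is impossible, because $z$ is injective there.

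\subsubsection*{Step 3: The rational case is impossible}

Let $D_V$ be the polar divisor of $V$ on the Riemann sphere, and choose $v\in V\setminus V_0$ with polar divisor~$D_V$. Write $H_v=\{N/Q\}$ with $Q$ monic. The polar divisor of $H_v$ has degree $W$, and we write it as $D_V+D'$ with $D'\geq0$. The operator $R$ does not raise the order of a pole at infinity, so $D'$ consists of finite points.

Since $\dim V=W-1$, we have $\deg D'\leq2$. If $\deg D'=2$, then $V_\CC=L(D_V)$. Its numerators over $Q$ then include $t^{W-3}$ times the quadratic polynomial that defines~$D'$. This has degree $W-1$, which (R) forbids. Thus $\deg D'\leq1$.

If $b$ is the farthest finite pole of $v$ on some ray from the origin, then $b/r_-$ is a pole of $Ru$ for $u=v$, and it is not a pole of~$V$. Each ray carrying poles of $v$ thus contributes a point to $D'$, so there is at most one such ray. It is real, because $v$ is real. The poles of $Rv$ lie on the same ray, farther out than the nearest pole of $v$, and $v$ has no poles in $[0,1]$. Hence the roots of $Q$, if any, are all negative or all greater than~$1$. In particular their sum $\rho$ is not~$1$.

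Since $Q$ satisfies the condition in (R), it follows that $m=W-\deg Q\geq2$. At infinity, each element of $H_v$ has the expansion
\[
N/Q=N_W\big(t^m+(\rho-1)t^{m-1}\big)+O(t^{m-2})\,.
\]
For $v$ we have $N_W\neq0$, because $\infty\notin D'$. The operator $R$ multiplies the two displayed coefficients by $\sum_jr_j^{m+1}$ and $\sum_jr_j^m$. These numbers are different and $\rho\neq1$, so $Rv\notin H_v$. This last contradiction proves the theorem. \qed

\section{Proof of Theorem~\ref{T3}}\label{S5}

\subsubsection*{Step 1: Composition with all coins}

Assume that $\Phi$ exists, and let $E$ be the real span of $t,f_1,\dots,f_k$. By Theorem~\ref{T2}, $E$ is invariant under the operators
\[
A_xf(t)=f(xt)+f((1-x)t)\,,\qquad0<x<1\,.
\]
By nondegeneracy, $A_{1/2}$ is injective on $E$, hence invertible. If $\psi\in C_c^\infty((0,1))$ is close to the Dirac mass at $1/2$, then $\int\psi(x)A_x\,dx$ is also invertible on~$E$. Its values are smooth on $(0,1]$, so all the elements of $E$ are smooth there.

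Differentiating $A_xf$ twice in $x$ at $x=1/2$ shows that $t^2f''(t/2)$ belongs to $E=A_{1/2}E$. The restriction of $E$ to $(0,\frac12]$ is therefore invariant under $t^2\,d^2/dt^2$. By the Cayley--Hamilton theorem, its elements solve an Euler equation, so they are combinations of functions $t^\al(\ln t)^m$. The same holds on $(0,1]$ because $E=A_{1/2}E$. Moreover $\operatorname{Re}\al>0$, since the elements of $E$ tend to zero at the origin.

Let $\theta=t\,d/dt$, and let $\widetilde E$ be a finite-dimensional $\theta$-invariant space of such combinations that contains~$E$. On $\widetilde E$ we have $A_x=\chi_x(\theta)$, where $\chi_x(\al)=x^\al+(1-x)^\al$. Note that $\chi_{1/2}'(\al)\neq0$.

Also, if $\al\neq\be$ have positive real parts, then $\chi_x(\al)-\chi_x(\be)$ is not identically zero in~$x$. Otherwise $x^\al-x^\be$ would be analytic at $0$, so $\al$ and $\be$ would be integers, and $x=1/2$ would give $\al=\be$.

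By analyticity in $x$, some $\chi_x$ is thus injective on the spectrum of $\theta$ and has nonzero derivative there. Hermite interpolation then expresses $\theta$ as a polynomial in~$A_x$. So $E\otimes\CC$ is $\theta$-invariant, and its generalized eigenspaces give the basis in~(i).

Conversely, if there is such a basis, then $f_j(st)$ is a bilinear expression in $(s,F(s))$ and $(t,F(t))$. Summing over $s=p_i$ and $t=r_l$ gives a law that is affine in each argument, for all sizes. For $k=1$, the space $E$ is spanned by $t$ together with either $t^q$, where $0<q\neq1$, or $t\ln t$. This proves~(i).

\subsubsection*{Step 2: Composition with one system}

We use the theorem of Lau and Rao~\cite{LR} in the following form. Let $a_j,w_j$ be finitely many positive numbers, and let $u\geq0$ be continuous on $[0,\infty)$ with $u(s)=\sum_jw_ju(s+a_j)$. Then $e^{qs}u(s)$ has every $a_j$ as a period, where $q$ is the real root of $\sum_jw_je^{-qa_j}=1$.

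Let $f=f_1$, and let $u(s)$ be the distribution $-t^2f''(t)$ in the variable $s=-\ln t>0$. It is nonnegative by concavity, and nonzero on every interval by nondegeneracy. With $a_j=-\ln r_j$ for the nonzero entries of $r$, Equation~\eqref{affine} gives
\[
\sum_ju(s+a_j)=Mu(s)\,,
\]
so $M>0$. The same equation holds on $[0,\infty)$ for $s\mapsto\langle u,\psi(\cdot-s)\rangle$, where $\psi\geq0$ is any test function on $(0,\infty)$. Since the $a_j$ generate a dense group, each of these functions is a multiple of $e^{-qs}$, with $q$ independent of~$\psi$. Hence $f''=-Ct^{q-2}$ with $C>0$. Continuity at $0$ forces $q>0$, and the conditions $f(0)=f(1)=0$ give~(ii). \qed

\section{The cases of fewer states and of degenerate or singular generators}\label{S6}

We first show that Theorems~\ref{T2} and~\ref{T3} fail for $W=k+1$. Consider the strictly concave generators
\[
f_j(t)=1-e^{-jt}-(1-e^{-j})\,t\,,\qquad1\leq j\leq k\,.
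\]
On $\cP_{k+1}$, the vector $T(p)$ determines the first $k$ power sums of the numbers $e^{-p_i}$, whose product is $e^{-1}$. By Newton's identities, it determines $p$ up to order. A composition law therefore exists on $\cP_{k+1}\times\cP_{k+1}$, although \eqref{affine} fails for every nondeterministic~$r$.

The density condition in Theorem~\ref{T3}(ii) is also necessary. If the logarithms of the nonzero entries of $r$ lie in $a\ZZ$ with $a>0$, then for small $\ep>0$ the function
\[
f(t)=t^{1/2}\Big(1+\ep\cos\frac{2\pi\ln t}a\Big)-(1+\ep)\,t
\]
is a strictly concave generator satisfying~\eqref{affine}. For uniform $r$, this log-periodic freedom was observed in~\cite{BB}.

Some nondegeneracy is needed in Theorem~\ref{T1}. Generators that vanish on $[0,\frac12]$ give entropies depending only on the largest probability, and any two of these are dependent for every~$W$.

The absence of poles in $[0,1]$, used in the last step of Section~\ref{S4}, is essential as well. Take
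\[
f(t)=\ln\bigg|\frac{t-1/7}{t-2/7}\bigg|\,.
\]
For $p\in\cP_3$, the polynomial $\chi(a)=\prod_i(a-p_i)$ satisfies $2\chi(\frac17)-3\chi(\frac27)+\chi(\frac47)=0$. Near the uniform distribution, the trace of $f$ therefore obeys the nonlinear law
\[
S\big(p\otimes(\tfrac12,\tfrac12)\big)=-2\ln\big(2e^{S(p)}-3\big)\,.
\]

Finally, absolute continuity is used to pass from a functional relation to the determinant equation~\eqref{det}, and to recover the generators from their derivatives. We do not know whether Theorem~\ref{T1} holds for generators that are merely continuous.

\end{document}
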